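\documentclass{article}
\usepackage{fullpage,parskip,booktabs,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Polylogarithmic Regret for Contextual Recommendation\\ with an Arbitrary Stationary User}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In contextual recommendation, a learner recommends an action, observes the user's own choice, and competes with that choice under a hidden linear utility. Existing logarithmic regret bounds need a nearly optimal user. Once the user errs at a constant rate, they grow like $\sqrt T$ over $T$ rounds. We show that this loss disappears when the rounds are i.i.d., with no assumption on how the user chooses. First, Sakaue's projection-free algorithm CoRectron, restarted at $O(\log T)$ random times, keeps the expected norm of the total difference between recommended and chosen actions at $O(d\log^2T)$ in dimension $d$. This bounds the realized regret for all utilities at once. The result extends to Hilbert spaces and tolerates $C$ adversarial rounds at an additional cost of $\tilde O(\sqrt{dC})$. Second, a polynomial-time algorithm achieves $\tilde O(\sqrt d)$ with high probability, for all utilities and all times, which is optimal up to logarithmic factors. Up to these factors, an arbitrary stationary user is thus no harder to compete with than a perfectly rational one.
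\end{abstract}

\section{Introduction}
Many systems must learn from what people choose, without seeing the value they obtain. \emph{Contextual recommendation}, also called online inverse linear optimization, is a basic model of this situation \cite{BPS,BFL,GGK}. In round $t$ the learner sees a set $\X_t\subseteq\R^d$, recommends $\hat x_t\in\X_t$, and then sees the user's action $x_t$. Its regret under a utility vector $u$ is
\[
R_T(u)=\sum_{t=1}^T\ip{u}{x_t-\hat x_t}=-\ip{u}{Z_T},\qquad\text{where}\quad Z_T=\sum_{t=1}^T(\hat x_t-x_t).
\]
If the user always maximizes $\ip u\cdot$, the problem is well understood. For unit-norm utilities and action sets of unit diameter, the minimax regret is $\Theta(\sqrt d)$ when $T\ge d$ \cite{Smw,GGL}.

Real users make mistakes, and the users of one system need not share a utility. The best available guarantee then is $O(\sqrt d+d^{1/4}\sqrt{\Delta_T})$ \cite{Ssl}, where $\Delta_T$ is the user's cumulative suboptimality under $u$. A constant error rate gives $\Delta_T=\Theta(T)$, and the advantage over the plain perceptron is lost. For worst-case sequences this is unavoidable (Proposition~\ref{prop:lower}). In experiments with random mistakes, however, Sakaue \cite{S} saw the regret of the second-order method CoRectron \emph{fall} as the user got worse, and posed the explanation as an open problem.

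Randomness alone does not appear to help. If the user flips a fair coin between two actions, every fixed recommendation policy has $\E\|Z_T\|=\Omega(\sqrt T)$, including the user's own policy. To do better, the learner must cancel past differences. It must do so on action sets that may never repeat, before it sees the next choice, and without a model of the user. We therefore ask: \emph{does polylogarithmic regret need a rational user, or only a stationary one?}

\begin{table}[t]
\centering
\caption{Regret for $\|u\|\le1$ and action sets of diameter at most one. The last column excludes the cost of linear optimization. A user who errs at a constant rate has $\Delta_T=\Theta(T)$.}
\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Method & Rounds & Regret & Time per round\\
\midrule
Perceptron, gradient descent \cite{SJ,BPS} & arbitrary & $O(\sqrt T)$ & $O(d)$\\
CoRectron \cite{S} & arbitrary & $O(d\log T+\sqrt{\Delta_Td\log T})$ & $O(d^2)$\\
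Curvature revocation \cite{Ssl} & arbitrary & $O(\sqrt d+d^{1/4}\sqrt{\Delta_T})$ & polynomial\\
\midrule
Theorem~\ref{thm:main} (in expectation) & i.i.d. & $O(d\log^2T)$ & $O(d^2)$\\
Theorem~\ref{thm:opt} (probability $1-\delta$) & i.i.d. & $O(\sqrt d\log^3(dT/\delta))$ & polynomial\\
Proposition~\ref{prop:lower} (any learner) & i.i.d. & $\Omega(\sqrt d)$ & \\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our contributions}
Stationarity suffices. Our bounds hold for every distribution of the pair $(\X_t,x_t)$ and do not involve $\Delta_T$; see Table~\ref{tab}.
\begin{enumerate}
\item \textbf{A simple algorithm.} CoRectron with random restarts has $\E\|Z_T\|=O(d\log^2T)$ (Theorem~\ref{thm:main}). Without restarts, the time average of $\E\|Z_t\|$ is $O(d\log T)$.
\item \textbf{The minimax rate.} A polynomial-time algorithm keeps $\|Z_t\|=\tilde O(\sqrt d)$ at all times with high probability (Theorem~\ref{thm:opt}). The lower bound $\Omega(\sqrt d)$ holds already for optimal users.
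\item \textbf{Robustness.} Theorem~\ref{thm:main} allows the conditional law of a round to vary within a bounded factor, and allows $C$ arbitrary rounds. With payoff gaps at most $B$, these rounds cost $\tilde O(B\sqrt{dC})$, which is also optimal up to logarithmic factors.
\item \textbf{Contextual models.} Theorem~\ref{thm:main} holds in Hilbert spaces. For kernel models it gives, up to one logarithm, the worst-case rate that \cite{S} obtains for optimal users.
\end{enumerate}
Theorem~\ref{thm:main} covers both noise models in the experiments of \cite{S} and shows why no $\sqrt{\Delta_T}$ growth should appear there. Proposition~\ref{prop:noise} adds a bound that decreases with the noise level.

\textbf{Our core idea: the user's noise measures the learner's control.}
Let $g_s=\hat x_s-x_s$. Any point between $x_s$ and $\hat x_s$ lies in $\conv\X_s$. So if past residuals vary a lot in a direction $w$ while nearly cancelling, then past action sets offered much room to improve on the user in that direction. By stationarity, so will the next one. Directions that accumulate noise quickly can thus be corrected quickly. The difficulty is that these speeds may differ across directions by a factor of $T$.

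\textbf{Regret analysis.}
CoRectron's prediction $\hat w$ satisfies $-Z=\lambda\hat w+\sum_s\ip{g_s}{\hat w}g_s$. The analysis of \cite{S} applies Cauchy--Schwarz to this sum, which produces the square-root term. We bound the sum instead by $t$ times the expected \emph{suboptimality loss} of $\hat w$, using a one-sided self-normalized inequality. That loss is exactly the slack in the sign condition of \cite{S}, so its total is logarithmic.

\textbf{Organization.}
Section~\ref{sec:setup} fixes the model. Sections~\ref{sec:core} and~\ref{sec:opt} prove the two main theorems, and Section~\ref{sec:lower} proves the lower bounds. Sections~\ref{sec:models} and~\ref{sec:impl} treat contextual models and running time.

\subsection{Related work}
Logarithmic regret for optimal users was obtained with cutting planes \cite{BFL,GGK}, with the Online Newton Step \cite{STBO}, and with a variant of the second-order perceptron \cite{CCG,S}. Later work removed the dependence on $T$ and reached the rate $\sqrt d$ efficiently \cite{Cai,Smw,GGL,Zhou}. The guarantees for suboptimal users in \cite{STBO,S,Ssl} all grow like $\sqrt{\Delta_T}$. Fatemi et al.\ \cite{FMSM} obtain $O(d\log T)$ regret for i.i.d.\ contexts with a noiseless user.

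Keeping $Z_T$ small is a form of moment matching. The perceptron cycling theorem \cite{BL}, which underlies conditional herding \cite{GCMW}, bounds $\|Z_T\|$ when the residuals come from a finite set. Its constant depends on that set and is not uniform over distributions.

Our problem also contains stochastic online vector balancing \cite{BJSS,BJMSS}: take $\X_t=\{\pm v_t\}$ and $x_t=0$. There the target $x_t$ is known before the decision, and polylogarithmic bounds hold even for a fixed arbitrary sequence \cite{ALS}. Here the target is revealed afterwards, and a fixed sequence can force $\sqrt T$. The proof of Theorem~\ref{thm:opt} borrows three tools: the potential of Bansal et al.\ \cite{BJMSS}, the self-balancing walk of Alweiss, Liu and Sawhney \cite{ALS}, and a regret bound of Sakaue \cite{Ssl}. What is new there is the use of a pilot action to control the noise from the unseen target.

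\section{Problem setting and background}\label{sec:setup}
Let $\VV$ be a separable real Hilbert space. Each $\X_t\subseteq\VV$ is nonempty, weakly compact, and has diameter at most $X$. The learner has a measurable oracle $\opt(w,\X_t)$ that returns a maximizer of $\ip w\cdot$ over $\X_t$. The user's action $x_t$ may be any point of the closed convex hull of $\X_t$. We write $g_t=\hat x_t-x_t$, so $\|g_t\|\le X$. For a given $u$, let $B>0$ satisfy $\ip u{x-x'}\le B$ for all $t$ and all $x,x'\in\X_t$. Note that
\[
\|Z_T\|=\sup_{\|u\|\le1}|R_T(u)|.
\]
Logarithms are natural, and $y_+=\max\{y,0\}$.

Let $P_t$ be the conditional law of $(\X_t,x_t)$ given the history before round $t$, which includes the learner's past coin flips. We write $\E_{t-1}$ for expectation given this history.

\begin{assumption}[Near-stationarity]\label{ass}
Each round is labeled \emph{regular} or \emph{irregular} as a function of the history before it. There are $\kappa\ge1$ and $C\ge0$ such that, almost surely, at most $C$ rounds are irregular and $P_s\le\kappa P_t$ for all regular rounds $s<t$.
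\end{assumption}
I.i.d.\ rounds have $\kappa=1$ and $C=0$. The assumption also holds if the regular $P_t$ have densities in $[\kappa^{-1/2},\kappa^{1/2}]$ with respect to one fixed law. Within those limits the user may drift and react to the recommendations. The learner knows neither $\kappa$, $C$, nor the labels.

\textbf{Log-determinant bound.}
Fix $\lambda>0$. Let $\Gamma$ be a deterministic upper bound on $\log\det(\Id+\lambda^{-1}K)$ over all Gram matrices $K$ of at most $T$ possible residuals. In $\R^d$ one can take $\Gamma=d\log(1+TX^2/(\lambda d))$.

\textbf{Suboptimality loss.}
Define
\[
\ell_t(w)=\max_{x\in\X_t}\ip w{x-x_t}\ge0,\qquad \bar\ell_t(w)=\E_{t-1}\min\{\ell_t(w),1\}.
\]
The argument $w$ is held fixed in this expectation, also when we later substitute a random vector for it. Whatever action the learner recommends,
\begin{equation}\label{eq:dom}
\ip{g_t}{w}_+\le\ell_t(w)\qquad\text{for all }w\in\VV.
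\end{equation}

\section{CoRectron with random restarts}\label{sec:core}
\subsection{Algorithm description}
Without its last line, Algorithm~\ref{alg:core} is CoRectron \cite{S}. The restart probability is chosen so that each run has a uniformly random length.

\begin{algorithm}[h]
\caption{CoRectron with random restarts}\label{alg:core}
\begin{algorithmic}[1]
\State $A_0\gets\lambda\Id$, $\zeta_0\gets0$
\For{$t=1,\dots,T$}
\State Set $\hat w_t\gets-A_{t-1}^{-1}\zeta_{t-1}$ and recommend $\hat x_t\gets\opt(\hat w_t,\X_t)$
\State Observe $x_t$ and set $A_t\gets A_{t-1}+g_t\otimes g_t$, $\zeta_t\gets\zeta_{t-1}+g_t$
\State With probability $1/(T-t+1)$, independently, reset $A_t\gets\lambda\Id$, $\zeta_t\gets0$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Template regret bound}
\begin{theorem}[Regret against an arbitrary user]\label{thm:main}
Suppose Assumption~\ref{ass} holds, and let $M=5\kappa\Gamma+3\sqrt{C\Gamma}+5$.
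\begin{enumerate}
\item[(i)] Without restarts, for every $n\le T$ and every $u\in\VV$,
\[
\frac1n\sum_{t=1}^n\E|R_t(u)|\le\|u\|\sqrt{\lambda\Gamma}+BM,\qquad
\frac1n\sum_{t=1}^n\E\|Z_t\|\le\sqrt{\lambda\Gamma}+XM.
\]
\item[(ii)] With restarts, for every $u\in\VV$,
\[
\E|R_T(u)|\le(1+\log T)\big(\|u\|\sqrt{\lambda\Gamma}+BM\big),\qquad
\E\|Z_T\|\le(1+\log T)\big(\sqrt{\lambda\Gamma}+XM\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Without restarts $\zeta_t=Z_t$, and the definition of $\hat w_t$ reads
\begin{equation}\label{eq:id}
-Z_{t-1}=\lambda\hat w_t+W_t,\qquad W_t=\sum_{s<t}\ip{g_s}{\hat w_t}g_s.
\end{equation}
Lemma~\ref{lem:slack} below gives $\lambda\|\hat w_t\|\le\sqrt{\lambda\Gamma}$. For measurable $f\colon\VV\to[-1,1]$, put
\[
S_t(f)=\sum_{s<t}f(g_s)\ip{g_s}{\hat w_t}.
\]
Lemma~\ref{lem:rwi} below provides nonnegative random variables $Q_t$, not depending on $f$, and $N_t(f)$ that satisfy the \emph{reweighting inequality}
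\begin{equation}\tag{RWI}\label{eq:rwi}
|S_t(f)|\le Q_t+2N_t(f),\qquad \E N_t(f)^2\le2,\qquad \frac1n\sum_{t=1}^n\E Q_t\le M-5.
\end{equation}
Let $f(g)$ be $\ip ug/B$ clipped to $[-1,1]$. Then $\ip u{W_t}=BS_t(f)$. Round $t$ itself adds at most $B$, so
\[
\E|R_t(u)|\le\|u\|\sqrt{\lambda\Gamma}+B(\E Q_t+2\sqrt2+1).
\]
Averaging over $t$ gives the first bound.

For the norm, let $G$ be an independent centered Gaussian process on $\VV$ with covariance $\ip\cdot\cdot$, in a jointly measurable version. Put $f_G(g)=\sgn(G(g))\min\{\|g\|/X,1\}$. For all $e,g\in\VV$ we have $\|g\|\,\E_G[G(e)\sgn G(g)]=\sqrt{2/\pi}\,\ip eg$. Hence, for every unit vector $e$,
\[
\ip e{W_t}=\sqrt{\pi/2}\,X\,\E_G[G(e)S_t(f_G)]\le X\Big(Q_t+\sqrt{2\pi}\,\big(\E_GN_t(f_G)^2\big)^{1/2}\Big),
\]
by $\E_G|G(e)|=\sqrt{2/\pi}$ and Cauchy--Schwarz. The right side does not depend on $e$. By Jensen and Fubini, $\E\|W_t\|\le X(\E Q_t+2\sqrt\pi)$. Since $2\sqrt\pi+1\le5$, the second bound follows.

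(ii) Condition on the history up to the start of a run, and let $n$ rounds remain. The remaining rounds satisfy Assumption~\ref{ass}. The run has length $j\in\{1,\dots,n\}$ with probability $\frac{n-j+1}{n}\cdot\frac1{n-j+1}=\frac1n$. Each coin is independent of everything before it. So, given length $j$, the run is distributed as the first $j$ rounds of a run that is never interrupted. Its expected contribution is therefore bounded by (i). The expected number of runs is $\sum_{t=1}^T1/(T-t+1)\le1+\log T$. Summing over the possible starting times proves the claim.
\end{proof}

In the three lemmas below there are no restarts.

\subsubsection{The slack in the sign condition}
The analysis in \cite{S} uses only that $\ip{\hat w_t}{g_t}\ge0$. This quantity equals $\ell_t(\hat w_t)$, and we keep it.

\begin{lemma}\label{lem:slack}
Let $\Phi_t=\ip{\zeta_t}{A_t^{-1}\zeta_t}$. For all $t\le T$, we have $\Phi_t+\sum_{s\le t}\min\{\ell_s(\hat w_s),1\}\le\Gamma$. Moreover,
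\begin{equation}\label{eq:phi}
-\sum_{s<t}\ip{g_s}{\hat w_t}=\lambda\|\hat w_t\|^2+\sum_{s<t}\ip{g_s}{\hat w_t}^2=\Phi_{t-1}\le\Gamma.
\end{equation}
\end{lemma}
\begin{proof}
Let $\mu_s=\ip{g_s}{A_{s-1}^{-1}g_s}$ and $l=\ell_s(\hat w_s)=-\ip{g_s}{A_{s-1}^{-1}\zeta_{s-1}}$. The Sherman--Morrison formula and $1-x\le-\log x$ give
\[
\Phi_s-\Phi_{s-1}=\mu_s-2l-\frac{(\mu_s-l)^2}{1+\mu_s}=1-\frac{(1+l)^2}{1+\mu_s}\le\log(1+\mu_s)-2\log(1+l).
\]
We have $2\log(1+l)\ge\min\{l,1\}$. By the matrix determinant lemma, $\sum_{s\le t}\log(1+\mu_s)=\log\det(\Id+\lambda^{-1}K)$, where $K$ is the Gram matrix of $g_1,\dots,g_t$. Summing proves the first claim. Equation \eqref{eq:phi} restates $\Phi_{t-1}=-\ip{\zeta_{t-1}}{\hat w_t}=\ip{\hat w_t}{A_{t-1}\hat w_t}$.
\end{proof}

\subsubsection{A one-sided self-normalized inequality}
Since $\hat w_t$ depends on the past residuals, we need a concentration bound that is uniform in $w$. We use the method of mixtures \cite{PKL,APS}. The point of the next lemma is that its drift term contains only positive parts, which \eqref{eq:dom} controls.

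\begin{lemma}\label{lem:osn}
Let $v_1,\dots,v_n$ be an adapted sequence in $\VV$ with Gram matrix $K$, and let $F_s(w)=\E_{s-1}\min\{\ip{v_s}w_+,1\}$. Define
\[
N=\sup_{w\in\VV}\Big\{\sum_{s=1}^n\Big(\ip{v_s}w-\tfrac12\ip{v_s}w^2-F_s(w)\Big)-\tfrac\lambda2\|w\|^2\Big\}-\tfrac12\log\det(\Id+\lambda^{-1}K).
\]
Then $\E e^N\le1$.
\end{lemma}
\begin{proof}
Let $\varphi(y)=y-y^2/2$, so that $\varphi(y)\le\min\{\log(1+y_+),1/2\}$. If $Y\sim\mathcal N(y,\tau^2)$ and $b=1/(1+\tau^2)\in(0,1]$, a Gaussian integral gives
\[
\log\E e^{\varphi(Y)}=\tfrac12(1-b+\log b)+b\,\varphi(y)\le b\,\varphi(y).
\]
Thus, whatever the variance,
\begin{equation}\label{eq:gauss}
\E e^{\varphi(Y)}\le1+\min\{y_+,1\}.
\end{equation}

Suppose first that $\VV$ has finite dimension. For fixed $w'$, the product
\[
U(w')=\prod_{s=1}^n\frac{e^{\varphi(\ip{v_s}{w'})}}{\E_{s-1}e^{\varphi(\ip{v_s}{w'})}}
\]
has mean one. So does $\bar U=\int U\,d\pi$ with $\pi=\mathcal N(0,\lambda^{-1}\Id)$. Fix an outcome and a vector $w$. Let $V=\lambda\Id+\sum_sv_s\otimes v_s$ and $\rho=\mathcal N(w,V^{-1})$. The Donsker--Varadhan inequality gives $\log\bar U\ge\int\log U\,d\rho-\KL(\rho\|\pi)$. For the numerators of $U$, the trace terms cancel and we get
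\[
\sum_s\int\varphi(\ip{v_s}{w'})\,\rho(dw')-\KL(\rho\|\pi)=\sum_s\varphi(\ip{v_s}w)-\tfrac\lambda2\|w\|^2-\tfrac12\log\det(V/\lambda).
\]
For the denominators, let $\nu_s$ be the conditional law of $v_s$. By $\log x\le x-1$, Fubini, and \eqref{eq:gauss},
\[
\int\log\Big(\int e^{\varphi(\ip v{w'})}\nu_s(dv)\Big)\rho(dw')\le\int\min\{\ip vw_+,1\}\,\nu_s(dv)=F_s(w).
\]
As $\det(V/\lambda)=\det(\Id+\lambda^{-1}K)$, we conclude that $N\le\log\bar U$.

In general, take increasing finite-dimensional subspaces $\VV_k$ with dense union, and let $N_k$ be $N$ with the supremum restricted to $\VV_k$. Projecting the $v_s$ onto $\VV_k$ leaves this restricted supremum unchanged and does not increase the determinant. Hence $\E e^{N_k}\le1$. The expression in braces is continuous in $w$, so $N_k\uparrow N$, and monotone convergence applies.
\end{proof}

\subsubsection{The reweighting inequality}
\begin{lemma}\label{lem:rwi}
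Under Assumption~\ref{ass}, there are $Q_t$ and $N_t(f)$ satisfying \eqref{eq:rwi} for all $t,n\le T$.
\end{lemma}
\begin{proof}
Define
\[
Q_t=\begin{cases}3\Gamma+2\sqrt{C\Gamma}+2\kappa t\,\bar\ell_t(\hat w_t)&\text{if $t$ is regular,}\\ \sqrt{t\Gamma}&\text{otherwise.}\end{cases}
\]
The vector $\hat w_t$ is determined before round $t$, so Lemma~\ref{lem:slack} gives $\E\sum_t\bar\ell_t(\hat w_t)\le\Gamma$. Irregular rounds contribute at most $\min\{C,n\}\sqrt{n\Gamma}/n\le\sqrt{C\Gamma}$ to the average of $Q_1,\dots,Q_n$. This proves the last part of \eqref{eq:rwi}.

Fix $t$ and $f$. For $s<t$, let $v_s^\pm=\frac12(1\pm f(g_s))g_s$ if $s$ is regular, and $v_s^\pm=0$ otherwise. Let $N^\pm$ be the corresponding variables of Lemma~\ref{lem:osn}, and set $N_t(f)=\max\{0,N^+,N^-\}$. Then $\E e^{N_t(f)}\le3$. Since $x^2\le e^x-1$ for $x\ge0$, we get $\E N_t(f)^2\le2$.

If $t$ is irregular, then $|S_t(f)|\le\sqrt{t\Gamma}$ by \eqref{eq:phi} and Cauchy--Schwarz. Let $t$ be regular. Each $v_s^\pm$ is $g_s$ times a number in $[0,1]$. So the log-determinant for the $v_s^\pm$ is at most $\Gamma$. For regular $s<t$, \eqref{eq:dom} and Assumption~\ref{ass} give $F_s\le\bar\ell_s\le\kappa\bar\ell_t$ pointwise, and $F_s=0$ for irregular $s$. Taking $w=\hat w_t$ in the definition of $N^\pm$ and using \eqref{eq:phi}, we obtain
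\[
\sum_{s<t}\ip{v_s^\pm}{\hat w_t}\le\kappa t\,\bar\ell_t(\hat w_t)+\Gamma+N_t(f).
\]
On the other hand, \eqref{eq:phi} and Cauchy--Schwarz over the irregular rounds give
\[
2\sum_{s<t}\ip{v_s^\pm}{\hat w_t}\ge\sum_{s<t}(1\pm f(g_s))\ip{g_s}{\hat w_t}-2\sqrt{C\Gamma}\ge\pm S_t(f)-\Gamma-2\sqrt{C\Gamma}.
\]
Together these show $|S_t(f)|\le Q_t+2N_t(f)$.
\end{proof}

\subsection{A bound that decreases with the noise}
Say that the user has \emph{noise level} $\gamma>0$ if $\E_{t-1}\ell_t(w)\ge\gamma\|w\|$ for all $t$ and all $w$ in a $d$-dimensional subspace containing the residuals. In words, no utility in that subspace explains the user's choices well.

\begin{proposition}\label{prop:noise}
At noise level $\gamma$, CoRectron with $\lambda=X^2$ and no restarts satisfies
\[
\sum_{t=1}^T\frac{\E\|Z_{t-1}\|}{t}\le\frac{dX^2}{\gamma}\sum_{t=1}^T\frac1t.
\]
\end{proposition}
\begin{proof}
Here $\mu_t\le1$, so the identity in the proof of Lemma~\ref{lem:slack} gives $\Phi_t-\Phi_{t-1}\le\log(1+\mu_t)-\ell_t(\hat w_t)$. Hence $\gamma\sum_t\E\|\hat w_t\|\le d\log(1+T)\le d\sum_t1/t$. Finally, $\|Z_{t-1}\|\le tX^2\|\hat w_t\|$ by \eqref{eq:id}.
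\end{proof}
This bound on the weighted average has no factor $\log T$, and it improves as the user gets noisier.

\section{The optimal rate at all times}\label{sec:opt}
\begin{theorem}[Minimax rate]\label{thm:opt}
Let $\VV=\R^d$ and $X=1$, and let the pairs $(\X_t,x_t)$ be i.i.d.\ from an arbitrary unknown distribution. For every $\delta\in(0,1)$ there is a randomized learner such that, with probability at least $1-\delta$,
\[
\sup_{\|u\|\le1}|R_T(u)|\le c\sqrt d\,\log(2T)\log^2(2dT/\delta)\qquad\text{for all }T\ge1,
\]
where $c$ is an absolute constant. Round $t$ takes $\mathrm{poly}(d,t,\log(1/\delta))$ oracle calls and real-arithmetic operations.
\end{theorem}

\subsection{Algorithm description}
The first recommendation is arbitrary. For $m=1,2,4,\dots$, \emph{epoch $m$} consists of rounds $m+1,\dots,2m$ and has parameters
\[
\delta_m=\frac{\delta}{8m},\qquad L=\log\frac{8dm}{\delta_m}>4,\qquad D=2\sqrt d\,L^{3/2},\qquad \eta=\frac{10^{-4}}L.
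\]
If $m\le D^2$, the learner runs the perceptron. That is, it recommends $\opt(-\zeta,\X_t)$, where $\zeta$ is the sum of the epoch's residuals so far. Then $\ip\zeta{g_t}\le0$, so $\|\zeta\|\le\sqrt m\le D$ throughout the epoch. From now on let $m>D^2$.

\textbf{Shadow learner.}
We use the following result, which is Theorem~2 of \cite{Ssl} with $\varepsilon=1$.
\begin{fact}\label{fact}
There is a deterministic polynomial-time algorithm that chooses $\omega_s$ in the unit ball from $h_1,\dots,h_{s-1}$ with the following property. For all inputs with $\|h_s\|\le1$, all $m$, and all $\|w\|\le1$, the numbers $r_s=\ip{h_s}{\omega_s-w}$ satisfy $\sum_{s\le m}(2r_s-|r_s|)\le20\lceil\sqrt d\rceil$.
\end{fact}
We run this algorithm in the background from round one, with $h_s=\opt(\omega_s,\X_s)-x_s$. Then $\ip{h_s}{\omega_s}\ge0$. The map $r\mapsto2r-|r|$ is increasing, and its value at $-y$ is $|y|-4y_+$. Therefore
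\begin{equation}\label{eq:shadow}
\sum_{s\le m}|\ip{h_s}w|\le4\sum_{s\le m}\ip{h_s}w_++20\lceil\sqrt d\rceil\|w\|\qquad\text{for all }w\in\R^d.
\end{equation}

\textbf{Potential.}
The construction follows \cite{BJMSS}, with the shadow residuals in place of the arrival distribution. Let $A=L\Id+\sum_{s\le m}h_sh_s^\top$ and $\sigma_k=2^kL$. Let $\Pi_k$ project onto the eigenvectors of $A$ with eigenvalues in $[\sigma_k,2\sigma_k)$. We use only those $k$ with $\Pi_k\ne0$. The eigenvalues lie in $[L,L+m]$, so there are at most $2L$ such $k$. Put $J=\sum_k\sigma_kA^{-1}\Pi_k$, a symmetric matrix of norm at most one.

The family $\TT$ of \emph{test vectors} consists of an orthonormal eigenbasis of $A$ and the vectors $\Pi_kJh_s$ for all $k$ and all $s\le m$. Each $v\in\TT$ has norm at most one and belongs to one block $k$; we write $\sigma(v)=\sigma_k$. Note that $|\TT|\le e^{2L}$ and $\sigma(v)\le e^L$. Define the convex function
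\[
\Psi(z)=\sum_{v\in\TT}\cosh(\eta\ip vz).
\]

\begin{algorithm}[h]
\caption{Epoch $m$, for $m>D^2$}\label{alg:opt}
\begin{algorithmic}[1]
\State $z_m\gets0$
\For{$t=m+1,\dots,2m$}
\State Draw $I_t$ uniformly from $\{1,\dots,m\}$ and set the pilot action $a_t\gets\opt(\omega_{I_t},\X_t)$
\State Find $p_t\in\conv\X_t$ minimizing $\Psi(z_{t-1}+3(p-a_t))$ up to additive error $\Psi(z_{t-1})/m$
\State Recommend the action $\hat x_t\in\X_t$ obtained by rounding $p_t$ with Lemma~\ref{lem:round}
\State Set $w\gets-\nabla\Psi(z_{t-1})$ and $\beta_t\gets(D/m)\,w/\|w\|$, with $\beta_t=0$ if $w=0$
\State Observe $x_t$ and set $z_t\gets z_{t-1}+p_t-x_t+\beta_t$
\EndFor
\end{algorithmic}
\end{algorithm}

The learner moves away from the pilot action only when the move alone lowers the potential, up to the stated error. The shifts $\beta_t$ write off a total displacement of at most $D$ per epoch. This pays for errors that cannot be undone, such as regret against an optimal user.

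\subsection{Regret analysis}
\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Consider an epoch with $m>D^2$. For each of its rounds $t$,
\[
Z_t-Z_m=z_t-\sum_{s=m+1}^t\beta_s+\sum_{s=m+1}^t(\hat x_s-p_s).
\]
The middle term has norm at most $D$. By Lemmas~\ref{lem:pilot}--\ref{lem:round} below, with probability at least $1-4\delta_m$ the other two terms have norms at most $10^5\sqrt d\,L^2$ and $8\sqrt d\,L$ throughout the epoch. Perceptron epochs contribute at most $D$. The failure probabilities sum to at most $\delta$ over all epochs. The first $T$ rounds meet $O(\log(2T))$ epochs, each with $L=O(\log(2dT/\delta))$. This proves the bound. The running time is treated in Section~\ref{sec:impl}.
\end{proof}

\subsubsection{The pilot residual}
Given the history before a round $t$ of the epoch, the pilot residual $h=a_t-x_t$ has a law $\nu$ that depends only on the first $m$ rounds. Because the rounds are i.i.d., $\nu$ is the average over $s\le m$ of the conditional laws of $h_s$. We can therefore compare $\nu$ with the observed $h_s$ by martingale concentration. The proof is in Appendix~\ref{app:pilot}.

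\begin{lemma}\label{lem:pilot}
With probability at least $1-2\delta_m$, the first $m$ rounds satisfy
\begin{align}
\sum_{s\le m}|\ip{h_s}w|&\le48m\,\E_\nu\ip hw_++80\sqrt d\,L^{3/2}\|w\|\qquad\text{for all }w\in\R^d,\label{eq:force}\\
m\,\E_\nu hh^\top&\preceq2A.\label{eq:noise}
\end{align}
\end{lemma}

\subsubsection{Drift of the potential}
\begin{lemma}\label{lem:drift}
Condition on first $m$ rounds that satisfy \eqref{eq:force} and \eqref{eq:noise}. With probability at least $1-\delta_m$, we have $\|z_t\|\le10^5\sqrt d\,L^2$ throughout the epoch.
\end{lemma}
\begin{proof}
Fix a round $t$. Write $z=z_{t-1}$, $y_v=\eta\ip vz$, $w=-\nabla\Psi(z)$, and $h=a_t-x_t$. Call $z$ \emph{good} if $\Psi(z)\le e^{10L}/2$. For good $z$ we have $|y_v|\le10L$ for all $v$. The eigenbasis in $\TT$ then gives $\|z\|\le10\sqrt d\,L/\eta$, which is the claimed bound. Assume that $z$ is good.

\emph{Step 1: comparison with the pilot.}
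Let $q(e)=\sum_v\cosh(y_v)\ip ve^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\begin{equation}\label{eq:taylor}
\Psi(z+3e)\le\Psi(z)-3\ip we+9\eta^2q(e)\qquad\text{whenever }\|e\|\le1.
\end{equation}
By convexity,
\[
\Psi(z_t)\le\tfrac13\Psi(z+3(p_t-a_t))+\tfrac13\Psi(z+3h)+\tfrac13\Psi(z+3\beta_t).
\]
Both $a_t$ and the unseen action $x_t$ are candidates for $p_t$. Hence
\begin{align*}
\Psi(z+3(p_t-a_t))&\le\min\{\Psi(z),\Psi(z-3h)\}+\Psi(z)/m\\
&\le\Psi(z)+3\min\{0,\ip wh\}+9\eta^2q(h)+\Psi(z)/m.
\end{align*}
Apply \eqref{eq:taylor} to the other two terms. As $m>D^2$, we have $q(\beta_t)\le(D/m)^2\Psi(z)\le\Psi(z)/m$. We obtain
\begin{equation}\label{eq:step}
\Psi(z_t)\le\Big(1+\frac1m\Big)\Psi(z)-\ip wh_+-\frac Dm\|w\|+6\eta^2q(h).
\end{equation}
The right side depends on the current round only through $h\sim\nu$.

\emph{Step 2: the restoring force.}
Let $\theta=Jz$. Then $A\theta=\sum_k\sigma_k\Pi_kz$, and so
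\[
\sum_v\sigma(v)\,y_v\sinh y_v=-\ip w{A\theta}=-L\ip w\theta-\sum_{s\le m}\ip w{h_s}\ip{h_s}\theta.
\]
Since $z$ is good, $\|\theta\|\le10\sqrt d\,L/\eta$ and $|\ip{h_s}\theta|\le\sum_k|\ip{\Pi_kJh_s}z|\le20L^2/\eta$. With \eqref{eq:force}, this gives
\begin{equation}\label{eq:restore}
\sum_v\sigma(v)\,y_v\sinh y_v\le\frac{20L^2}\eta\Big(\frac{\sqrt d}2\|w\|+\sum_{s\le m}|\ip{h_s}w|\Big)\le\frac{960L^2}\eta\big(m\,\E_\nu\ip hw_++D\|w\|\big).
\end{equation}

\emph{Step 3: the noise.}
By \eqref{eq:noise} and $v^\top Av\le2\sigma(v)$, we have $m\,\E_\nu q(h)\le4\sum_v\sigma(v)\cosh y_v$. Combining this with \eqref{eq:step} and \eqref{eq:restore},
\[
m\big(\E_{t-1}\Psi(z_t)-\Psi(z)\big)\le\Psi(z)+\sum_v\eta\,\sigma(v)\Big(24\eta\cosh y_v-\frac{y_v\sinh y_v}{960L^2}\Big).
\]
If $|y_v|\ge5L$, then $y_v\sinh y_v\ge\frac52L\cosh y_v$, and the summand is nonpositive because $24\eta\le1/(384L)$. Each other summand is at most $e^Le^{5L}$, and there are at most $e^{2L}$ of them. Thus
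\[
\E_{t-1}\big[\Psi(z_t)+e^{8L}\big]\le(1+1/m)\big(\Psi(z)+e^{8L}\big).
\]
So $(1+1/m)^{-(t-m)}(\Psi(z_t)+e^{8L})$, stopped at the first state that is not good, is a nonnegative supermartingale. It starts at $|\TT|+e^{8L}\le2e^{8L}$. The probability of reaching such a state within $m$ rounds is at most $e\cdot2e^{8L}/(e^{10L}/2)\le\delta_m$.
\end{proof}

\subsubsection{Rounding}
The points $p_t$ do not depend on the rounded actions. After conditioning on the data and the indices $I_t$, they form a fixed sequence. We can therefore round them with a many-choice version of the self-balancing walk \cite{ALS}, proved in Appendix~\ref{app:round}.

\begin{lemma}\label{lem:round}
Let $p_{m+1},\dots,p_{2m}$ be a fixed sequence, with $p_t$ given as a convex combination of at most $d+1$ points of $\X_t$. There is an online randomized rule choosing $\hat x_t$ among these points such that, with probability at least $1-\delta_m$, all partial sums of $\hat x_t-p_t$ have norm at most $8\sqrt d\,L$.
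\end{lemma}

\section{Lower bounds}\label{sec:lower}
Part (i) below is an i.i.d.\ form of the coordinate construction in \cite{STBO,Smw}. Part (ii) applies Spencer's orthogonality argument \cite{Sp} to $\E Z_t$.

\begin{proposition}\label{prop:lower}
Fix any randomized learner in $\R^d$, which may inspect $\X_t$ before it decides. There are instances with $X=1$ and $\|u\|=1$ as follows.
\begin{enumerate}
\item[(i)] For $T\ge d$: the rounds are i.i.d., the user is optimal for $u$, $B=d^{-1/2}$, and $\E R_T(u)\ge0.3\sqrt d=0.3Bd$.
\item[(ii)] For $d=2k$ and $k\le C\le T$: the rounds form a fixed sequence satisfying Assumption~\ref{ass} with $\kappa=1$, $B=k^{-1/2}$, and $\E R_T(u)\ge\sqrt C/3=B\sqrt{kC}/3$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Draw $u$ uniformly from $\{\pm d^{-1/2}\}^d$. Let $\X_t=\{0,e_{i_t}\}$ for independent uniform coordinates $i_t$, and let the user be optimal. When a coordinate first appears, its sign is independent of the past, so the expected regret of that round is $1/(2\sqrt d)$. No round has negative regret. At least $(1-1/e)d$ coordinates appear in expectation. Some fixed $u$ attains the average.

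(ii) Split $\R^d$ into $k$ coordinate planes, and spend $n=\lfloor C/k\rfloor$ irregular rounds on each. In such a round let $\X_t=\{0,v_t\}$, where $v_t$ is a unit vector in the current plane orthogonal to $\E Z_{t-1}$. Let $x_t$ be an element of $\X_t$ farthest from $\E\hat x_t$. These choices are deterministic. Each round adds at least $1/4$ to the squared norm of the component of $\E Z_t$ in that plane. In all later rounds let $\X_t=\{0\}$. In each plane, give $u$ length $k^{-1/2}$ and point it opposite to $\E Z_T$. Then $\E R_T(u)\ge\sqrt{kn}/2\ge\sqrt{C/8}$.
\end{proof}
With $C=T$, part (ii) shows that stationarity cannot simply be dropped, even in the plane.

\section{Application to contextual models}\label{sec:models}
Contextual models enter through the lifting of \cite[Section~5]{S}, which changes only $\VV$, $X$, and $\Gamma$.

\textbf{Finite-dimensional models.}
Let $\VV=\R^d$, which includes the linear contextual model, and let $\|u\|\le1$. With $\lambda=B^2d$ we can take $\Gamma=2d\log(2+TX/B)$. Theorem~\ref{thm:main} gives
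\[
\E|R_T(u)|=O\big(B(\kappa\Gamma+\sqrt{C\Gamma})\log(2T)\big)=\tilde O\big(B(\kappa d+\sqrt{dC})\big).
\]
For constant $\kappa$, both terms match Proposition~\ref{prop:lower} up to logarithmic factors.

\textbf{Kernelized models.}
Let the rounds be i.i.d., with $X=1$ and base actions in $\R^n$. For a Gaussian kernel on a compact subset of $\R^p$, applied to each action coordinate, $\lambda=1$ gives $\Gamma=O(n\log^{p+1}T)$ \cite{SKKS}. Hence $\E\|Z_T\|=O(n\log^{p+2}T)$. For a kernel with $\Gamma=\tilde O((T/\lambda)^\alpha)$ and $\alpha<1$, the choice $\lambda=T^{\alpha/(1+\alpha)}$ gives $\E\|Z_T\|=\tilde O(T^{\alpha/(1+\alpha)})$. This exponent is below $1/2$. In neither case must the user's behavior be related to a function in the kernel space.

\textbf{Binary prediction.}
Let $(\phi_t,y_t)$ be i.i.d., with features $\|\phi_t\|\le1$ in $\R^d$ and labels $y_t\in\{0,1\}$. Take $\X_t=\{0,\phi_t\}$ and $x_t=y_t\phi_t$. Theorem~\ref{thm:opt} yields online predictions $\hat y_t\in\{0,1\}$ with $\|\sum_{t\le T}(\hat y_t-y_t)\phi_t\|=\tilde O(\sqrt d)$, for every joint law of features and labels.

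\section{Implementation and computational considerations}\label{sec:impl}
Algorithm~\ref{alg:core} has the same cost as CoRectron. In $\R^d$, a round takes one oracle call and $O(d^2)$ operations, with no projection. The kernel implementation of \cite{S} applies within each run.

Algorithm~\ref{alg:opt} needs one eigendecomposition per epoch, which we count as $O(d^3)$ operations. On $\conv\X_t$, the function minimized in line~4 has Hessian at most $9\eta^2e^{3\eta}\Psi(z_{t-1})\Id\preceq\Psi(z_{t-1})\Id$. The domain has diameter at most one. So $2m$ Frank--Wolfe steps reach the required accuracy \cite{J}. Each step uses one oracle call and $O(d|\TT|)$ operations. The output is an explicit convex combination of actions, and Carath\'eodory's procedure reduces it to $d+1$ terms in polynomial time. The shadow learner and the rounding rule also run in polynomial time.

\section{Conclusion}
For i.i.d.\ rounds, the minimax regret of contextual recommendation is $\tilde\Theta(\sqrt d)$ however the user chooses. The $\sqrt T$ growth in earlier robust bounds requires non-stationarity, and suboptimality alone does not force it. CoRectron with random restarts already achieves polylogarithmic regret at its original cost per round.

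As in prior work, the regret is measured against the user's own actions. Our learners therefore match a suboptimal user and do not surpass that user. We have not determined the exact logarithmic factors. It also remains open whether the guarantee of Theorem~\ref{thm:opt} can be had with one oracle call and $O(d^2)$ operations per round.

\appendix
\section{Proof of Lemma~\ref{lem:pilot}}\label{app:pilot}
\textbf{Proof of \eqref{eq:force}.}
We apply a PAC-Bayesian margin argument \cite{Mc} at the scales $\varepsilon_j=2^{-j}$ for $1\le j\le j_0=\lceil\log_2m\rceil$. Note that $j_0\le\min\{m,2L\}$. Let $\tau_j=\varepsilon_j/\sqrt{8L}$ and $\pi_j=\mathcal N(0,(\tau_j^2+1/d)\Id)$. For $w'\in\R^d$, put
\[
U_j(w')=2^{\#\{s\le m\,:\,\ip{h_s}{w'}>\varepsilon_j\}}\exp\big(-m\,\nu\{h:\ip h{w'}>\varepsilon_j\}\big).
\]
An indicator $\chi$ satisfies $\E2^\chi\le e^{\E\chi}$, and $m\nu$ is the sum of the conditional laws of the $h_s$. Hence $\E U_j(w')\le1$. By Markov's inequality, with probability at least $1-\delta_m$ we have $\log\int U_j\,d\pi_j\le\log(j_0/\delta_m)\le L$ for all $j$. Assume this event.

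Fix a unit vector $w$, and let $\rho_j=\mathcal N(w,\tau_j^2\Id)$. Using $\log(1+x^2)\le x$ for $x\ge0$,
\[
\KL(\rho_j\|\pi_j)=\frac d2\log\Big(1+\frac1{d\tau_j^2}\Big)\le\frac{\sqrt{2dL}}{\varepsilon_j}.
\]
For $\|h\|\le1$, symmetry and the Gaussian tail bound give
\[
\tfrac12\mathbf 1\{\ip hw>\varepsilon_j\}\le\rho_j\{w':\ip h{w'}>\varepsilon_j\}\le\mathbf 1\{\ip hw>\varepsilon_j/2\}+e^{-L}.
\]
Since $me^{-L}\le1$, the Donsker--Varadhan inequality yields
\[
\frac{\log2}2\,\#\{s:\ip{h_s}w>\varepsilon_j\}\le m\,\nu\{h:\ip hw>\varepsilon_j/2\}+1+L+\frac{\sqrt{2dL}}{\varepsilon_j}.
\]
Multiply by $\varepsilon_j$ and sum over $j$. For $y\le1$ we have
\[
\sum_j\varepsilon_j\mathbf 1\{y>\varepsilon_j\}\ge y_+-1/m,\qquad \sum_j\varepsilon_j\mathbf 1\{y>\varepsilon_j/2\}\le4y_+.
\]
As $2/\log2\le3$, it follows that
\[
\sum_{s\le m}\ip{h_s}w_+\le12m\,\E_\nu\ip hw_++1+3\big(1+L+2L\sqrt{2dL}\big)\le12m\,\E_\nu\ip hw_++16\sqrt d\,L^{3/2}.
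\]
Substituting into \eqref{eq:shadow} proves \eqref{eq:force} for unit $w$, and homogeneity extends it to all $w$.

\textbf{Proof of \eqref{eq:noise}.}
Let $Y_s=h_sh_s^\top$. Since $0\preceq Y_s\preceq\Id$, we have $e^{-Y_s}\preceq\Id-Y_s/2$. Hence $\log\E_{s-1}e^{-Y_s}\preceq-\frac12\E_{s-1}Y_s$. Lieb's concavity theorem implies $\E\tr e^{H+Y}\le\tr e^{H+\log\E e^Y}$ for a fixed symmetric $H$ and a random symmetric $Y$; see \cite{Tr}. Applying this conditionally for $s=m,\dots,1$ gives
\[
\E\tr\exp\Big(\sum_{s\le m}\big(\tfrac12\E_{s-1}Y_s-Y_s\big)\Big)\le d.
\]
With probability at least $1-\delta_m$, the largest eigenvalue of the sum is thus at most $\log(d/\delta_m)\le L$. This is \eqref{eq:noise}. \qed

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}
Let $b=8L$ and $\xi_t=\sum_{s=m+1}^t(\hat x_s-p_s)$. In round $t$, write $p_t=\sum_i\alpha_ix^i$. If $|\ip{\xi_{t-1}}{x^i-p_t}|\le b$ for all $i$, recommend $x^i$ with probability
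\[
\alpha_i\big(1-\ip{\xi_{t-1}}{x^i-p_t}/b\big).
\]
These numbers are nonnegative and sum to one. Otherwise declare failure, and recommend arbitrarily for the rest of the epoch. Let $\mathcal E_t$ be the event that no failure occurs up to and including round $t$.

We claim that
\begin{equation}\label{eq:mgf}
\E\big[e^{\ip\theta{\xi_t}}\mathbf 1_{\mathcal E_t}\big]\le e^{2b\|\theta\|^2}\qquad\text{for all }\|\theta\|\le1.
\end{equation}
This holds for $t=m$. For the induction step, let $\Sigma=\sum_i\alpha_i(x^i-p_t)(x^i-p_t)^\top$. This matrix is deterministic, and $0\preceq\Sigma\preceq\Id$. The event $\mathcal E_t$ is determined before $\hat x_t$ is drawn. On it, the increment $\hat x_t-p_t$ has norm at most one, conditional mean $-\Sigma\xi_{t-1}/b$, and conditional second moment at most $2\Sigma$. Put $\theta'=(\Id-\Sigma/b)\theta$. By $e^x\le1+x+x^2$ for $|x|\le1$ and the induction hypothesis,
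\[
\E\big[e^{\ip\theta{\xi_t}}\mathbf 1_{\mathcal E_t}\big]\le e^{2\theta^\top\Sigma\theta}\,\E\big[e^{\ip{\theta'}{\xi_{t-1}}}\mathbf 1_{\mathcal E_{t-1}}\big]\le e^{2\theta^\top\Sigma\theta+2b\|\theta'\|^2}.
\]
Since $\|\theta'\|^2\le\|\theta\|^2-\theta^\top\Sigma\theta/b$, this proves \eqref{eq:mgf}.

For a fixed $v$ with $\|v\|\le1$, take $\theta=\pm v/4$ in \eqref{eq:mgf}. Markov's inequality gives
\[
\Pr\big(\mathcal E_t\text{ and }|\ip v{\xi_t}|>b\big)\le2e^{-b/8}=2e^{-L}.
\]
Take a union bound over the $m$ rounds, with $v$ ranging over the $d$ coordinate vectors and the at most $d+1$ vectors $x^i-p_{t+1}$ of the next round. The total is at most $2(2d+1)me^{-L}\le\delta_m$. Outside this event no failure occurs, and $\|\xi_t\|\le b\sqrt d$ for all $t$. \qed

\end{document}
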